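\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Simultaneous $H_2$ optimality and $H_\infty$ attenuation for finite horizon mean-field jump systems by covariance feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear mean-field systems with Poisson jumps and $(x,u,v)$-dependent noise are studied on a finite horizon. Let $J$ be the least output energy in the absence of disturbances, and let $\gamma_*$ be the infimum of the $H_\infty$ gains of linear feedbacks. For every $\gamma>\gamma_*$, we construct one nonlinear feedback whose output satisfies $\|z\|\le\sqrt J+\gamma\|v\|$ for all adapted disturbances $v$. In this sense there is no $H_2/H_\infty$ trade-off. The feedback uses the state, its mean and covariance, and one scalar integrator, and it needs no cross-coupled Riccati equations. For a single plant under state feedback, the trade-off is bounded by the upper tail of the optimal cost. Consequently it vanishes for $N$ interacting particles under centralized feedback as $N\to\infty$, exponentially fast for additive Brownian noise and deterministic initial states. For Gaussian output feedback plants in which noise and disturbance share one channel, we prove upper and lower bounds that are both exponential in the squared ratio of the $H_2$ norm to the $H_\infty$ norm of the LQG loop. For $N$ copies of such a plant, and a level strictly between the optimal gain and the LQG gain, the least excess cost per plant is $e^{-\Theta(N)}$, whereas for linear controllers it stays bounded away from zero.
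\end{abstract}

\section{Introduction}
We consider nominal performance and disturbance attenuation for the mean-field jump system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx&=(\mf Ax+\mf B_2u+\mf B_1v)\,dt+\sum_{j=1}^d(\mf C^jx+\mf D_2^ju+\mf D_1^jv+\sigma^j)\,dW_j\\
&\quad+\int_G(\mf Ex+\mf F_2u+\mf F_1v+f)\,\tilde N_p(d\theta,dt),\\
x(0)&=x_0,\qquad z=(Mx,u),\qquad t\in[0,T].
\end{aligned}\right.
\end{equation}
Here $u$ is the control, $v$ the disturbance and $z$ the controlled output. A bold coefficient has a mean-field part, as in $\mf Ax=A(t)x+\bar A(t)\E[x]$. For $d=1$ and $\sigma=f=0$, this is the model of Han, Ji and Zhang \cite{HJZ}, whose aim is a controller for interacting particles that is robust and optimal at once.

Two numbers describe what one may hope for. The first is the least output energy $J$ when $v=0$. The second is the infimum $\gamma_*$ of the gains from $v$ to $z$ over linear feedbacks. The feedback that achieves $J$ usually has a gain larger than $\gamma_*$, and mixed $H_2/H_\infty$ control studies the compromise. One approach minimizes an upper bound on the $H_2$ cost under a gain constraint \cite{BH,KR}; see \cite{Pai} for recent results, and \cite{ZGBD} for plants driven by both kinds of input together. The exact optimum among linear controllers is studied in \cite{Malik}, and quantitative trade-offs in \cite{Lee}. A second approach uses a Nash game \cite{LAH,CZ}. It is extended to mean-field systems in \cite{Wang,HJZ}, where solvability is expressed through cross-coupled Riccati equations. Global solvability of such equations is still a hypothesis in the recent work \cite{Shen}.

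We show that for (\ref{sys}) the compromise can be avoided. The $H_2$ and $H_\infty$ norms of a linear closed loop are the least constants $a$ and $\gamma$ such that
\begin{equation}\label{goal}
\|z\|\le a+\gamma\|v\|\qquad\text{for every disturbance }v .
\end{equation}
This inequality is also meaningful for nonlinear controllers, and we take it as the specification. The results are as follows.
\begin{enumerate}
\item For every $\gamma>\gamma_*$, an explicit feedback of the state, its mean and its covariance attains (\ref{goal}) with $a=\sqrt J$. If $v$ enters only the drift, no causal strategy attains a level below $\gamma_*$ (Theorem \ref{thm:mf}).
\item For a single plant under state feedback, $a^2-J$ can be bounded by the upper tail of the optimal cost. The constants depend only on ratios of gains (Theorem \ref{thm:one}). Hence the excess cost tends to zero for $N$ interacting particles under centralized feedback (Theorem \ref{thm:N}).
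\item The same bound holds for Gaussian output feedback when noise and disturbance share one channel. In that setting it is exponentially small, and a lower bound of the same exponential order holds (Theorem \ref{thm:out}).
\end{enumerate}

The closest result known to us is due to Rotea and Khargonekar \cite{RK}. They achieve both objectives by linear state feedback when the two inputs enter through linearly independent directions, so that the controller can tell them apart. Our state feedback results need no such condition. Online control methods \cite{Agarwal} compete with linear controllers up to a regret that is sublinear in the horizon, whereas here the horizon is fixed and the mean-field bound has no error term.

Our controller splits the state into a nominal part and a remainder, and applies a different feedback to each. This architecture appears in \cite{ZR}. Choosing the nominal state anew at each time is an idea from tube-based predictive control \cite{MSR}, and infimal convolutions of quadratic Lyapunov functions underlie \cite{HL}. The ingredient added here is a penalty on the total cost charged to the nominal part, which vanishes until that cost exceeds $J$. The output feedback proof uses the entropy and transport arguments of F\"ollmer \cite{Follmer}, Talagrand \cite{Tal} and Lehec \cite{Lehec}.

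Section II gives notation, the problem and three lemmas. Section III states the splitting lemmas, and Section IV proves the main results. Section V works out an example and Section VI concludes. The lemmas are proved in the Appendixes.

\section{Preliminaries}
\subsection{Notations}
\begin{enumerate}
\item A filtered probability space carries a Brownian motion $W$ of dimension $d\ge1$ and an independent compensated Poisson measure $\tilde N_p$ with finite characteristic measure $\nu$ on $G$. The initial state $x_0\in\R^n$ is $\mathcal F_0$-measurable and square integrable. Coefficients are deterministic and continuous in $t$, the jump coefficients as elements of $L^2(\nu)$. Inputs are predictable and square integrable. Left limits in integrands and feedbacks are not displayed.
\item A prime denotes transposition, except in derivatives of the scalar function $h$. For random vectors, $\langle\xi,\eta\rangle=\E[\xi'\eta]$. For processes, $(\varphi,\psi)_T=\int_0^T\varphi'\psi\,dt$, $|\varphi|_T^2=(\varphi,\varphi)_T$ and $\|\varphi\|^2=\E|\varphi|_T^2$. Also $s_+=\max(s,0)$. The letters $c,c_1,c_2$ denote positive constants that may change from line to line.
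\item With $\hat A=A+\bar A$, we have $\mf A\xi=A(\xi-\E\xi)+\hat A\E\xi$. Products, adjoints, inverses and inequalities of these \emph{mean-field matrices} are taken componentwise on the pairs $(A,\hat A)$. The plain letter always denotes the first component.
\item Let $\lambda$ be counting measure on $\{1,\dots,d\}$ plus $\nu$ on $G$. We regard $\mf C,\mf D_i,\sigma$ as functions on the disjoint union of these sets, equal to $\mf E,\mf F_i,f$ on $G$. Put
\[
\mathsf b(x,u,v)=\mf Ax+\mf B_2u+\mf B_1v,\qquad \mathsf s(x,u,v)=\mf Cx+\mf D_2u+\mf D_1v .
\]
\item Let $V(t,\xi)=\langle\xi,\mf P\xi\rangle+2\langle p,\xi\rangle+p_0$ have deterministic $C^1$ coefficients, with $\mf P$ symmetric. If $x$ has drift $b$ and noise coefficient $s$, It\^o's formula gives, for almost every $t$,
\[
\frac{d}{dt}V(t,x(t))=\mathcal DV(x;b,s):=\partial_tV+2\langle\mf Px+p,b\rangle+\int\langle s,Ps\rangle\,d\lambda .
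\]
\end{enumerate}

\subsection{Problem Formulation}
The \emph{homogeneous system} is (\ref{sys}) with $\sigma=f=0$ and, unless stated otherwise, zero initial state. A \emph{linear feedback} is $u=\mf K(t)x$ with $\mf K$ continuous. Its perturbation operator $\cL_{\mf K}:v\mapsto z$ is taken in the homogeneous system, and $\|\cL_{\mf K}\|$ is its \emph{gain}. Set
\[
J=\min_u\{\|z\|^2:\ v=0\text{ in }(\ref{sys})\},\qquad \gamma_*=\inf_{\mf K}\|\cL_{\mf K}\| .
\]
We call (\ref{sys}) \emph{ordinary} if all barred coefficients vanish.

\begin{definition}
A controller \emph{attains} $(a,\gamma)$ if its closed loop is well posed and (\ref{goal}) holds for every predictable, square integrable $v$.
\end{definition}

The disturbance may depend on the whole past of the noise, and the controller does not observe it. Taking $v=0$ shows that $a\ge\sqrt J$.

\begin{remark}
Inequality (\ref{goal}) is the finite-gain property used in the small-gain theorem. If an uncertainty produces a square integrable $v$ with $\|v\|\le\rho\|z\|$ and $\rho\gamma<1$, then $\|z\|\le a/(1-\rho\gamma)$. It is not a bound on the incremental gain. It also differs from the Nash criterion of \cite{HJZ}, which evaluates the $H_2$ cost against a fixed worst-case disturbance feedback.
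\end{remark}

\subsection{Three Useful Lemmas}
The first lemma is standard linear quadratic theory \cite{Yong,TM}. The second is a form of the stochastic bounded real lemma \cite{HP,HJZ}.

\begin{lemma}\label{lem:lq}
There are a nonnegative functional $V_2(t,\xi)=\langle\xi,\mf P\xi\rangle+2\langle p,\xi\rangle+p_0$, with $\mf P\ge0$ and $V_2(T,\cdot)=0$, and a continuous affine feedback $k_2(\xi)=\mf K_2\xi+k$ such that, for all square integrable $\xi,u$,
\begin{equation}\label{lq}
\mathcal DV_2\big(\xi;\mathsf b(\xi,u,0),\mathsf s(\xi,u,0)+\sigma\big)+\E|M\xi|^2+\E|u|^2=\langle u-k_2(\xi),\mf R(u-k_2(\xi))\rangle ,
\end{equation}
where $\mf R=I+\int\mf D_2'P\mf D_2\,d\lambda$. Thus $J=V_2(0,x_0)=\|z^0\|^2$, where $z^0$ is the output for $u=k_2(x)$ and $v=0$. If $(x,u,\zeta)$ are the state, control and output of the homogeneous system with $v=0$, then
\begin{equation}\label{orth}
\E(z^0,\zeta)_T=0,\qquad \|\zeta\|=\|\mf R^{1/2}(u-\mf K_2x)\| .
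\end{equation}
\end{lemma}

We write $\gamma_2=\|\cL_{\mf K_2}\|$.

\begin{lemma}\label{lem:brl}
Let $\mf K,\mf H$ be continuous, and suppose that $\|\mf Hx\|\le\beta_0\|v\|$ for all $v$ in the homogeneous system with $u=\mf Kx$. For each $\beta>\beta_0$ there is a $C^1$ function $\mf\Pi>0$ such that $V_\infty(t,\xi)=\langle\xi,\mf\Pi\xi\rangle$ satisfies
\begin{equation}\label{brl}
\mathcal DV_\infty\big(\xi;\mathsf b(\xi,\mf K\xi,v),\mathsf s(\xi,\mf K\xi,v)\big)\le\beta^2\E|v|^2-\E|\mf H\xi|^2
\end{equation}
for all square integrable $\xi,v$ on any probability space.
\end{lemma}

In both lemmas, ordinary data give ordinary matrices. The third lemma is elementary. For $0\le g<\gamma\le\Gamma$, put
\begin{equation}\label{const}
\kappa=\frac{\gamma^2-g^2}{12\Gamma^2},\qquad\delta=\kappa^2,\qquad a_1=(1+\delta)\sqrt J,\qquad a_2=(1+2\delta)\sqrt J .
\end{equation}

\begin{lemma}\label{lem:sc}
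If $Z,r,\varepsilon\ge0$ satisfy
\begin{equation}\label{sc}
(Z-a_2)_+^2+\kappa(Z^2-J)\le\frac{2\varepsilon}{\kappa}+2\kappa g\sqrt J\,r+\gamma^2r^2,
\end{equation}
then $Z\le\sqrt{J+2\varepsilon/\delta}+\gamma r$.
\end{lemma}

\section{Splitting Lemmas}
Fix a linear feedback $\mf K_\infty$. Given a decomposition $x=y+e$, we use the control
\begin{equation}\label{split}
u=k_2(y)+\mf K_\infty e .
\end{equation}
Then $z=z_y+z_e$, where $z_y=(My,k_2(y))$ and $z_e=(Me,\mf K_\infty e)$. If the noise were observed, $y$ could be the undisturbed optimal trajectory. The next lemma obtains nearly the same estimate without observing it.

\begin{lemma}[Mean-field splitting]\label{lem:mf}
Let $\beta>\|\cL_{\mf K_\infty}\|$, and take $\mf\Pi$ from Lemma \ref{lem:brl} with $\mf K=\mf K_\infty$ and $\mf H\xi=(M\xi,\mf K_\infty\xi)$. Let $L>0$ and $h(s)=(\sqrt s-\sqrt J)_+^2$. For each $t$, each $m\ge0$ and each square integrable $x$, the equations
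\begin{equation}\label{law}
y=(\mf\Pi+\mu\mf P)^{-1}(\mf\Pi x-\mu p),\qquad \mu=L\,h'\big(m+V_2(t,y)\big)
\end{equation}
have exactly one solution with $\mu\in[0,L]$. The loop closed by (\ref{split}), (\ref{law}) and $\dot m=\E|z_y|^2$, $m(0)=0$, has a unique solution for every $v$, and
\begin{equation}\label{mfest}
\|z_e\|^2+L\big(\|z_y\|-\sqrt J\big)_+^2\le\beta^2\|v\|^2 .
\end{equation}
\end{lemma}

The scalars $\mu$ and $\dot m$ depend on $x$ only through its mean and covariance. The quantity $m+V_2(t,y)$ is the cost already charged to the nominal part plus its optimal remaining cost.

A single plant has no access to its law. For it, the cost is charged path by path.

\begin{lemma}[Pathwise splitting]\label{lem:path}
Let the system, $K=K_\infty$ and $H$ be ordinary, and let $\beta$ be as in Lemma \ref{lem:brl}. For $L>0$ and any $0<a_1<a_2$ there is a function $y(t,x,m)$, continuous and Lipschitz in $(x,m)\in\R^{n+1}$, with the following property. The loop closed by (\ref{split}) and $\dot m=|z_y|^2$, $m(0)=0$, has a unique solution for every $v$, and
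\begin{equation}\label{pathest}
\|He\|^2+L\,\E(|z_y|_T-a_2)_+^2\le\beta^2\|v\|^2+L\,\E(|z^0|_T-a_1)_+^2 .
\end{equation}
\end{lemma}

The last lemma concerns the Gaussian plant with measurement $Y$,
\begin{equation}\label{of}
\left\{\begin{aligned}
dx&=(Ax+B_2u)\,dt+B_1\,dw,\qquad x(0)=0,\\
dY&=C_0x\,dt+D_0\,dw,\qquad D_0D_0'=I,\\
dw&=dW+v\,dt,\qquad z=(Mx,u).
\end{aligned}\right.
\end{equation}
The controller can subtract the response to its own input from $Y$ and apply the Kalman--Bucy filter designed for $v=0$. The resulting innovation $\chi$ is a causal linear function of $w$. It is a Brownian motion under the Wiener law $\PP$ of $w$. Hence the deterministic map $U:\dot w\mapsto\dot\chi$ on $\mathsf H=L^2(0,T;\R^d)$ satisfies $UU^*=I$.

An \emph{output feedback} is a predictable functional $u$ of $\chi$ with $\E_\PP|u|_T^2<\infty$. Write $\Ent(\QQ)$ for relative entropy with respect to $\PP$. The law $\QQ$ of $w$ under a disturbance $v$ satisfies \cite{Follmer,Lehec}
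\begin{equation}\label{ent}
2\Ent(\QQ)\le\|v\|^2 .
\end{equation}
In particular $\QQ\ll\PP$, so an output feedback is defined under every disturbance.

A \emph{linear} output feedback is $u(t)=(\cK\dot\chi)(t)=\int_0^tK(t,s)\,d\chi(s)$ with a square integrable kernel. Its output is the Wiener integral $z=\cT\dot w$ of the Hilbert--Schmidt operator $\cT=\cT_0+\cS\cK U$. Here $\cT_0$ and $\cS$ are the open-loop maps from $\dot w$ and $u$ to $z$. It attains $(a,\gamma)$ exactly when $\|\cT\|_{\rm HS}\le a$ and $\|\cT\|\le\gamma$.

Let $\cK_2$ be the LQG controller, which minimizes $\|\cT\|_{\rm HS}$, and let $\cT_2$ be its closed loop. For (\ref{of}) we set $J=\|\cT_2\|_{\rm HS}^2$ and $\gamma_2=\|\cT_2\|$.

\begin{lemma}[Gaussian splitting]\label{lem:gauss}
Let $\Ent(\QQ)<\infty$. Under $\QQ$ there are a Gaussian white noise $\dot\omega$ on $\mathsf H$ and a random element $\bar v$ of $\mathsf H$ such that:
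\begin{enumerate}
\item $\cT\dot w=\cT\dot\omega+\cT\bar v$ for every Hilbert--Schmidt operator $\cT$;
\item $\E_\QQ|\bar v|_T^2\le2\Ent(\QQ)$, and $U\bar v$ is a predictable functional of $\chi$;
\item $\E_\QQ(\cT_2\dot\omega,\cS u)_T=0$ for every predictable functional $u$ of $\chi$ with $\E_\QQ|u|_T^2<\infty$.
\end{enumerate}
\end{lemma}

For $\QQ=\PP$, property 3) shows that $J$ is also the least nominal cost among nonlinear output feedbacks.

\section{Stochastic $H_2/H_\infty$ Control}
\subsection{Mean-Field Systems}
A \emph{causal strategy} is any map $v\mapsto u$ for which the process $u$ on $[0,t]$ is determined by the process $v$ on $[0,t]$.

\begin{theorem}\label{thm:mf}
Consider system (\ref{sys}).
\begin{enumerate}
\item For every $\gamma>\gamma_*$, a feedback of the form (\ref{split}), (\ref{law}) attains $(\sqrt J,\gamma)$.
\item Suppose $\mf D_1=\mf F_1=0$. If a causal strategy attains $(a,\gamma)$, then $a\ge\sqrt J$ and $\gamma\ge\gamma_*$. In this case the closure of the set of attainable pairs is $[\sqrt J,\infty)\times[\gamma_*,\infty)$.
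\end{enumerate}
\end{theorem}

\begin{proof}
1) Choose $\mf K_\infty$ and $\beta$ with $\|\cL_{\mf K_\infty}\|<\beta<\gamma$, and let $L=\beta^2/(\gamma^2-\beta^2)$. The Cauchy--Schwarz inequality and (\ref{mfest}) give
\[
\|z\|-\sqrt J\le\|z_e\|+\big(\|z_y\|-\sqrt J\big)_+\le\sqrt{1+1/L}\;\beta\|v\|=\gamma\|v\| .
\]

2) Let $v$ be supported in $[\tau,T]$, and apply (\ref{goal}) to $\rho v$. The state at time $\tau$ does not depend on $\rho$. Dividing by $\rho$ and letting $\rho\to\infty$, we find that the homogeneous system on $[\tau,T]$ satisfies $\inf_u\|z\|\le\gamma\|v\|$. If it starts from $\xi$ instead of zero, linearity gives
\begin{equation}\label{open}
\inf_u\|z\|\le c\langle\xi,\xi\rangle^{1/2}+\gamma\|v\| .
\end{equation}

Fix $\beta>\gamma$. Add $\beta^{-2}\mf P\mf B_1\mf B_1'\mf P$ to the left side of the Riccati equation (\ref{ric}) in the Appendixes. Denote its local solution by $\mf X$, and the associated gain and positive weight by $\mf K_X$ and $\mf R_X$. For $\tau$ in the interval of existence, completing squares on $[\tau,T]$ gives
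\[
\|z\|^2-\beta^2\|v\|^2=\langle\xi,\mf X(\tau)\xi\rangle+\|\mf R_X^{1/2}(u-\mf K_Xx)\|^2-\beta^2\|v-\beta^{-2}\mf B_1'\mf Xx\|^2 .
\]
Taking $u=\mf K_Xx$ and $v=0$ shows that $\mf X\ge0$, so $\mf R_X\ge I$.

Let $(u^*,v^*)$ be the processes for which both squares vanish. Then $u^*$ is a stationary point of the convex map $u\mapsto\|z(u,v^*)\|^2$, and therefore minimizes it. By (\ref{open}),
\[
\langle\xi,\mf X(\tau)\xi\rangle\le\big(c\langle\xi,\xi\rangle^{1/2}+\gamma\|v^*\|\big)^2-\beta^2\|v^*\|^2\le c_1\langle\xi,\xi\rangle .
\]
Thus $\mf X$ extends to $[0,T]$, and $\mf K_X$ has gain at most $\beta$. Letting $\beta\downarrow\gamma$ gives $\gamma_*\le\gamma$.
\end{proof}

\begin{remark}
The functions $\mf P$ and $\mf\Pi$ are computed separately. Whenever the Nash controller of \cite{HJZ} exists at level $\gamma$, it can serve as $\mf K_\infty$, but its existence is not needed. If $\sigma=f=0$ and $x_0=0$, then $J=0$ and the conclusion is the usual bound $\|z\|\le\gamma\|v\|$.
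\end{remark}

\subsection{Single Plants and Particle Systems}
\begin{theorem}\label{thm:one}
Let (\ref{sys}) be ordinary, with $J>0$. Suppose that an ordinary linear feedback $K_\infty$ has gain at most $g<\gamma$. Let $\Gamma\ge\max(\gamma,\gamma_2)$, and define $\delta$ by (\ref{const}). Then a feedback of $x$ and one scalar integrator attains $(a,\gamma)$ with
\begin{equation}\label{main}
a^2=J+\frac2\delta\,\E\big(|z^0|_T-(1+\delta)\sqrt J\big)_+^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon$ be the expectation in (\ref{main}), and let $r=\|v\|$. In the homogeneous loop with $u=K_\infty x$, the difference $\cL_{K_\infty}v-\cL_{K_2}v$ is an output of the kind covered by (\ref{orth}). Hence
\[
\|R^{1/2}(K_\infty-K_2)x\|=\|\cL_{K_\infty}v-\cL_{K_2}v\|\le(g+\Gamma)r .
\]
Since $g<\Gamma$, Lemma \ref{lem:path} applies with $a_1,a_2$ from (\ref{const}) and
\[
Hx=\big(Mx,\ K_\infty x,\ \sqrt{2\kappa}\,R^{1/2}(K_\infty-K_2)x\big),\qquad\beta^2=g^2+8\kappa\Gamma^2,\qquad L=1/\kappa .
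\]
In the resulting loop, put $Z=\|z\|$ and $q=\|R^{1/2}(K_\infty-K_2)e\|$. We have
\[
Z-a_2\le\|z_e\|+\big(\E(|z_y|_T-a_2)_+^2\big)^{1/2}.
\]
The Cauchy--Schwarz inequality and (\ref{pathest}) therefore give
\begin{equation}\label{e1}
(Z-a_2)_+^2+2\kappa q^2\le(1+\kappa)(\beta^2r^2+\varepsilon/\kappa).
\end{equation}

Both $z-z^0-\cL_{K_2}v$ and $z-z^0-\cL_{K_\infty}v$ are outputs of the homogeneous system without disturbance. Since $u-k_2(x)=(K_\infty-K_2)e$, (\ref{orth}) shows that the first has norm $q$. The second is orthogonal to $z^0$. Therefore
\begin{equation}\label{e2}
Z^2-J=2\E(z^0,\cL_{K_\infty}v)_T+\|z-z^0\|^2\le2g\sqrt J\,r+2\Gamma^2r^2+2q^2 .
\end{equation}
Add $\kappa$ times (\ref{e2}) to (\ref{e1}). The terms in $q$ cancel. As $\kappa\le1/12$, we have
\[
(1+\kappa)\beta^2+2\kappa\Gamma^2\le g^2+12\kappa\Gamma^2=\gamma^2 .
\]
So (\ref{sc}) holds, and Lemma \ref{lem:sc} finishes the proof.
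\end{proof}

The tail in (\ref{main}) is easy to bound for Gaussian outputs. Suppose that $z^0$ is a deterministic function plus $\cT\dot W$, with $\|\cT\|\le\ell$. Gaussian concentration \cite{Ledoux} states that $|z^0|_T$ exceeds its mean by $s>0$ with probability at most $e^{-s^2/(2\ell^2)}$. The mean is at most $\sqrt J$, so integration gives
\begin{equation}\label{conc}
\E\big(|z^0|_T-(1+\delta)\sqrt J\big)_+^2\le2\ell^2\exp\Big(-\frac{\delta^2J}{2\ell^2}\Big).
\end{equation}

The \emph{$N$-particle system} consists of $N$ copies of (\ref{sys}), with independent noises and independent copies of $x_0$, in which expectations are replaced by averages over the particles. Squared norms are also averaged over the particles. Each disturbance $v_i$ may depend on the past of all the noises, and no symmetry is imposed on the $v_i$. Let $J_N$ be the least nominal cost over all centralized controls.

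\begin{theorem}\label{thm:N}
Let $J>0$ and $\gamma>\gamma_*$, where $J$ and $\gamma_*$ belong to the mean-field system. Then $J_N=J+O(1/N)$. For all large $N$, a centralized state feedback with one scalar integrator attains $(\sqrt{J_N+\Delta_N},\gamma)$ in the $N$-particle system, where:
\begin{enumerate}
\item $\Delta_N\to0$;
\item $\Delta_N=O(1/N)$ if $\E|z^0|_T^4<\infty$;
\item $\Delta_N=O(e^{-cN})$ if $x_0$ is deterministic and the only noise is $\sum_j\sigma^jdW_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
After scaling by $N^{-1/2}$, the particle system is an ordinary system of dimension $nN$. Regard its state as a random variable on $\{1,\dots,N\}$ with the uniform law. The generator of a quadratic functional is then $\mathcal DV$ on this space, except that $P$ in the noise term becomes $P+\bar P/N$.

Make this replacement in (\ref{ric}) and (\ref{aff}). By smooth dependence on the parameter $1/N$, the solutions exist for large $N$ and change by $O(1/N)$. The corresponding identity (\ref{lq}) shows that they give the optimal feedback of the particle system. Hence $J_N=J+O(1/N)$. By Gronwall's inequality, the gain of this feedback is bounded by some $\Gamma\ge\gamma$ independent of $N$.

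Choose $\|\cL_{\mf K_\infty}\|<\beta<g<\gamma$. Apply $\mf K_\infty$, with empirical means, to the homogeneous particle system. Then $\|x\|\le c\|v\|$ uniformly in $N$, and (\ref{brl}) gives $\|z\|^2\le(\beta^2+c/N)\|v\|^2$. So Theorem \ref{thm:one} applies for large $N$, with $\delta$ independent of $N$. It remains to bound the tail of the optimal particle output $z^{0,N}$.

Let $z^0_1,\dots,z^0_N$ be the independent optimal mean-field outputs driven by the same initial states and noises. The empirical mean of their states differs from its expectation by $O(N^{-1/2})$ in $L^2$. The It\^o isometry and Gronwall's inequality thus give $\|z^{0,N}-(z_i^0)_i\|^2=O(1/N)$. With $S_N=N^{-1}\sum_i|z_i^0|_T^2$, it follows that
\[
\Delta_N\le c\,\E\big(\sqrt{S_N}-\sqrt J\big)^2+c/N .
\]
The expectation is at most $\E|S_N-J|$, which tends to zero by the law of large numbers. It is also at most $\operatorname{Var}(S_N)/J$. This proves 1) and 2). In case 3), $z^{0,N}$ is Gaussian, and Gronwall's inequality gives $\ell^2\le c/N$ in (\ref{conc}).
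\end{proof}

\subsection{Output Feedback and the Order of the Trade-Off}
For the plant (\ref{of}), let $\Delta(\gamma)$ be the infimum of $a^2-J$ over the pairs $(a,\gamma)$ attained by output feedbacks. Let $\Delta_{\rm lin}(\gamma)$ be the same infimum over linear output feedbacks.

\begin{theorem}\label{thm:out}
Suppose that some linear output feedback for (\ref{of}) has gain at most $g$, and that $g<\gamma<\gamma_2$. Define $\delta$ by (\ref{const}) with $\Gamma=\gamma_2$. Then
\begin{equation}\label{two}
\frac J4\Big(1-\frac\gamma{\gamma_2}\Big)^2\exp\Big(-\frac{64J}{(\gamma_2-\gamma)^2}\Big)\le\Delta(\gamma)\le\frac{4\gamma_2^2}{\delta}\exp\Big(-\frac{\delta^2J}{2\gamma_2^2}\Big).
\end{equation}
Moreover, $\Delta_{\rm lin}(\gamma)\ge\sum_j(s_j-\gamma)_+^2$, where $s_j$ are the singular values of $\cT_2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\cK_\infty$ be the given controller and $\cT_\infty$ its closed loop. Put $z_2=\cT_2\dot w$ and $\varepsilon=\E_\PP(|z_2|_T-a_1)_+^2$. For an output feedback $u$ with output $z$, define the following functional of $w$:
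\[
F(u)=(|z|_T-a_1)_+^2+\kappa\big(|z|_T^2-|z_2|_T^2\big).
\]
It is convex in $u$ and bounded below by $-\kappa|z_2|_T^2$.

First suppose that the law $\QQ$ of $w$ is known, and let $r^2=2\Ent(\QQ)<\infty$. With $\bar v$ from Lemma \ref{lem:gauss}, set
\[
u_\QQ=\cK_2\dot\chi+(\cK_\infty-\cK_2)U\bar v .
\]
Its output is $z=\cT_2\dot\omega+\cT_\infty\bar v$, while $z_2=\cT_2\dot\omega+\cT_2\bar v$. Property 3) of that lemma gives
\[
\E_\QQ(\cT_2\dot\omega,\cT_2\bar v)_T=\E_\QQ(\cT_2\dot\omega,\cT_\infty\bar v)_T .
\]
Consequently
\begin{equation}\label{z2}
\E_\QQ|z_2|_T^2\le J+2g\sqrt J\,r+\gamma_2^2r^2
\end{equation}
and $\E_\QQ(|z|_T^2-|z_2|_T^2)\le g^2r^2$. Also $(|z|_T-a_1)_+\le(|\cT_2\dot\omega|_T-a_1)_++g|\bar v|_T$. Thus $u=u_\QQ$ satisfies
\begin{equation}\label{mm}
\E_\QQ F(u)-2(1+2\kappa)g^2\Ent(\QQ)\le(1+1/\kappa)\varepsilon .
\end{equation}

Next we find one $u$ that satisfies (\ref{mm}) for all $\QQ$. Let $\mathcal Q_i$ be the set of laws whose densities lie in $[1/i,i]$. It is convex and weakly compact in $L^2(\PP)$, and $u_\QQ$ is an output feedback for each $\QQ\in\mathcal Q_i$. The left side of (\ref{mm}) is concave and weakly upper semicontinuous on $\mathcal Q_i$. It is convex and continuous on the Hilbert space of output feedbacks. Under these conditions, Sion's theorem \cite{Sion} allows $\inf_u$ and $\max_\QQ$ to be exchanged. So some $u_i$ satisfies (\ref{mm}) on all of $\mathcal Q_i$, with an additional error $1/i$.

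Taking $\QQ=\PP$ shows that the $u_i$ are bounded. By weak lower semicontinuity, a weak limit point $u$ satisfies (\ref{mm}) on every $\mathcal Q_i$. For a general $\QQ$ of finite entropy, truncate its density to $[1/i,i]$ and normalize. The entropies converge by dominated convergence. By (\ref{z2}), $|z_2|_T^2$ is integrable under $\PP+\QQ$. Fatou's lemma therefore gives (\ref{mm}) for $\QQ$.

Now let $\QQ$ be the law of $w$ under a disturbance $v$, and put $r=\|v\|$ and $Z=\|z\|$. From (\ref{ent}), (\ref{z2}) and (\ref{mm}),
\[
(Z-a_1)_+^2+\kappa(Z^2-J)\le(1+1/\kappa)\varepsilon+2\kappa g\sqrt J\,r+(g^2+3\kappa\gamma_2^2)r^2 .
\]
This implies (\ref{sc}), so $\Delta(\gamma)\le2\varepsilon/\delta$. Apply (\ref{conc}) with $\ell=\gamma_2$.

\emph{Lower bound.} Let $u$ attain $(a,\gamma)$. We may assume $a^2\le2J$. Regard $D=|z-z_2|_T$ as a functional of $w$. Orthogonality under $\PP$ gives $\E_\PP D^2\le a^2-J$.

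Since $\cT_2$ is compact, there is a deterministic $v$ with
\[
|v|_T=r:=\frac{8\sqrt J}{\gamma_2-\gamma},\qquad|\cT_2v|_T=\gamma_2r .
\]
Let $\QQ$ be the corresponding law of $w$. Under this disturbance $D\ge\gamma_2r-S$, where $S=|\cT_2\dot W|_T+|z|_T$ has mean at most $3\sqrt J+\gamma r$. Markov's inequality gives
\[
\QQ(D\ge\sqrt J)\ge1-\frac{3\sqrt J+\gamma r}{\gamma_2r-\sqrt J}\ge\frac{\gamma_2-\gamma}{2\gamma_2}.
\]
By the Cameron--Martin formula, $\E_\PP(d\QQ/d\PP)^2=e^{r^2}$. The Cauchy--Schwarz inequality now yields
\[
a^2-J\ge J\,\PP(D\ge\sqrt J)\ge Je^{-r^2}\,\QQ(D\ge\sqrt J)^2,
\]
which is the left inequality in (\ref{two}).

\emph{Linear controllers.} Orthogonality gives $\|\cT\|_{\rm HS}^2-J=\|\cT-\cT_2\|_{\rm HS}^2$. If $\|\cT\|\le\gamma$, then $\cT-\cT_2$ maps the $j$th right singular vector of $\cT_2$ to a vector of norm at least $(s_j-\gamma)_+$. Sum the squares.
\end{proof}

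\begin{remark}\label{rem:copies}
For $N$ independent copies of the plant in Theorem \ref{thm:out}, $J$ is multiplied by $N$, while $g$ and $\gamma_2$ are unchanged. The least excess cost per plant is therefore $e^{-\Theta(N)}$. For linear controllers, even centralized ones with arbitrary memory, it is at least $(\gamma_2-\gamma)^2$.

Sharing information is also necessary. If each plant uses only its own measurement, the average of the $N$ control laws is a single-plant law. By convexity it obeys (\ref{goal}) for deterministic $v$. The proof of the lower bound uses no other disturbances, so the excess per plant is at least the left side of (\ref{two}) for one plant.
\end{remark}

\section{An Explicit Example}
Consider a population of integrators,
\[
dx=(u+v)\,dt+dW,\qquad x(0)=0,\qquad z=(x,u),\qquad T=20 .
\]
Here $P(t)=\tanh(T-t)$, $K_2=-P$, $p=0$, $p_0(t)=\log\cosh(T-t)$ and $J=\log\cosh T$.

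To estimate $\gamma_2$, take $v\equiv1$ in the homogeneous optimal loop. Then $x(t)\ge1-e^{-t}$, so $|x|_T^2\ge T-3/2$. Also $x(T)=\int_0^T\operatorname{sech}s\,ds\le\pi/2$, so $|u|_T^2\ge(T-x(T))^2/T\ge T-\pi$. Thus $\gamma_2^2\ge2-(3/2+\pi)/T$, and $\gamma_2>1.329$.

The feedback $K_\infty=-2$ satisfies (\ref{brl}) with $\Pi=5/2$ and $\beta^2=5/4$. Take $\gamma=6/5$, so that $L=125/19$. The controller of Theorem \ref{thm:mf} is
\[
u=-\big(\alpha P+2(1-\alpha)\big)x,\qquad\alpha=\frac{5}{5+2\mu P},\qquad\dot m=(1+P^2)\alpha^2\E x^2,
\]
where $\mu$ solves the scalar equation
\[
\mu=\frac{125}{19}\left(1-\sqrt{\frac{J}{m+P\alpha^2\E x^2+p_0}}\right)_+ .
\]
It guarantees $\|z\|\le\sqrt J+1.2\|v\|$ for every disturbance.

For $N$ such plants, measuring $x$ is equivalent to measuring $w$, so Remark \ref{rem:copies} applies with $C_0=0$ and $D_0=1$. Every linear controller of gain at most $1.2$ has excess cost above $0.016$ per plant, for every $N$. The least excess for nonlinear controllers is $e^{-\Theta(N)}$. In particular, the order of the exponent in Theorem \ref{thm:N}, part 3), cannot be improved in general.

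\section{Conclusion}
For linear mean-field jump systems, feedback of the state, mean and covariance attains the optimal nominal cost together with any attenuation level above the linear optimum, in the sense of (\ref{goal}). For finite systems under state feedback, the remaining trade-off is bounded by the fluctuations of the optimal cost. For single-channel Gaussian output feedback, its exponential order has been determined. The constants in the two exponents of (\ref{two}) do not match, and the output feedback is obtained by a nonconstructive argument. The exact exponent and a finite-dimensional realization of that feedback are left open.

\section*{Appendixes}
Lemmas \ref{lem:mf} and \ref{lem:path} rest on the same three steps.
\begin{itemize}
\item Define a storage function by minimizing over all decompositions $x=y+e$.
\item Continue the current decomposition by assigning the additive noise to $y$ and the disturbance to $e$.
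\item The minimum grows no faster than this continuation, which the controller never has to compute.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:lq}]
The Riccati equation
\begin{equation}\label{ric}
\begin{gathered}
\dot{\mf P}+\mf A'\mf P+\mf P\mf A+\int\mf C'P\mf C\,d\lambda+M'M-\mf K_2'\mf R\mf K_2=0,\qquad\mf P(T)=0,\\
\mf K_2=-\mf R^{-1}\Big(\mf B_2'\mf P+\int\mf D_2'P\mf C\,d\lambda\Big),
\end{gathered}
\end{equation}
has a local solution with $\mf R>0$. Completing squares identifies $\langle\xi,\mf P(t)\xi\rangle$ with the least undisturbed cost of the homogeneous system started from $(t,\xi)$. This lies between zero and the cost of $u=0$. For $t>0$ we may take $\xi$ either deterministic or centered, so both components of $\mf P$ are nonnegative and bounded. The solution therefore extends to $[0,T]$.

With $p(T)=0$ and $p_0(T)=0$, set
\begin{equation}\label{aff}
\begin{gathered}
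\dot p+(\hat A+\hat B_2\hat K_2)'p+\int(\hat C+\hat D_2\hat K_2)'P\sigma\,d\lambda=0,\\
k=-\hat R^{-1}\Big(\hat B_2'p+\int\hat D_2'P\sigma\,d\lambda\Big),\qquad\dot p_0+\int\sigma'P\sigma\,d\lambda=k'\hat Rk .
\end{gathered}
\end{equation}
Comparing coefficients gives (\ref{lq}). So $V_2$ is the optimal remaining cost, and it is nonnegative. The first identity in (\ref{orth}) is the first-order condition at the optimal control. The second follows by integrating (\ref{lq}) for the homogeneous system.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:brl}]
Fix $\beta_1\in(\beta_0,\beta)$, and put $\mf A_K=\mf A+\mf B_2\mf K$ and $\mf C_K=\mf C+\mf D_2\mf K$. Solve
\[
\begin{gathered}
\dot{\mf X}+\mf A_K'\mf X+\mf X\mf A_K+\int\mf C_K'X\mf C_K\,d\lambda+\mf H'\mf H+\mf K_1'\mf\Sigma\mf K_1=0,\qquad\mf X(T)=0,\\
\mf\Sigma=\beta_1^2I-\int\mf D_1'X\mf D_1\,d\lambda,\qquad\mf K_1=\mf\Sigma^{-1}\Big(\mf B_1'\mf X+\int\mf D_1'X\mf C_K\,d\lambda\Big),
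\end{gathered}
\]
on the maximal interval where $\mf\Sigma>0$. For $t>0$ in this interval and $x(t)=\xi$, with norms on $[t,T]$,
\[
\|\mf Hx\|^2-\beta_1^2\|v\|^2=\langle\xi,\mf X(t)\xi\rangle-\|\mf\Sigma^{1/2}(v-\mf K_1x)\|^2 .
\]
Taking $v=0$ gives $\mf X\ge0$. Taking $v=\mf K_1x$, and using $\|\mf Hx\|\le c\langle\xi,\xi\rangle^{1/2}+\beta_0\|v\|$, gives $\mf X\le c_1I$.

Next take $\xi=0$ and $v=\mf K_1x+\eta\mathbf 1_{(t,t+\epsilon]}$, with $\eta\in L^2(\mathcal F_t)$. Then
\[
\int_t^{t+\epsilon}\langle\eta,\mf\Sigma\eta\rangle\,ds\ge(\beta_1^2-\beta_0^2)\int_t^{t+\epsilon}\E|\mf K_1x+\eta|^2\,ds .
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\mf\Sigma(t)\ge(\beta_1^2-\beta_0^2)I$. Hence $\mf X$ extends to $[0,T]$. Completing the square in $v$ shows that it satisfies (\ref{brl}) at level $\beta_1$, on any probability space.

Finally, for large $c$, applying $\mathcal D$ to $e^{-ct}\E|\xi|^2$ gives at most $c_2\E|v|^2$. So $\mf\Pi=\mf X+\epsilon e^{-ct}I$ works for small $\epsilon>0$.
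\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sc}]
Suppose that $Z>\sqrt{J+2\varepsilon/\kappa^2}+\gamma r$. Then
\[
(Z-a_2)_+^2\ge(\gamma r-2\delta\sqrt J)_+^2\ge\gamma^2r^2-4\delta\gamma\sqrt J\,r
\]
and
\[
\kappa(Z^2-J)>\frac{2\varepsilon}\kappa+2\kappa\gamma\sqrt J\,r .
\]
By (\ref{const}), $2\kappa\gamma\le\gamma-g$, and so $\kappa\gamma-2\delta\gamma\ge\kappa g$. The sum of the two displayed inequalities contradicts (\ref{sc}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mf}]
The function $h$ is convex and nondecreasing on $[0,\infty)$. Its derivative $h'(s)=(1-\sqrt{J/s})_+$ is Lipschitz; for $J=0$ we have $h'\equiv1$. Define
\begin{equation}\label{Phi}
\Phi(t,\xi,m)=\min_{y\in L^2}\big\{V_\infty(t,\xi-y)+L\,h(m+V_2(t,y))\big\}.
\end{equation}
The objective is continuously differentiable and strongly convex. Its unique minimizer is characterized by
\[
\mf\Pi(\xi-y)=L\,h'(m+V_2(t,y))\,(\mf Py+p),
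\]
which is (\ref{law}). The minimizer determines $\mu$.

By (\ref{law}), $y$ has linear growth in $\xi$, uniformly in $(t,m)$. The gradient of the objective is strongly monotone in $y$. It follows that $y$ is jointly continuous, and Lipschitz in $(\xi,m)$ on bounded subsets of $L^2\times[0,\infty)$. Picard iteration for mean-square continuous adapted processes gives a unique local solution of the closed loop, and linear growth makes it global. As $y(t)$ is an affine function of $x(t)$ with continuous deterministic coefficients, the control is predictable.

Let $\varphi(t)=\Phi(t,x(t),m(t))$. In (\ref{Phi}) it suffices to minimize over $y=(\mf\Pi+\mu\mf P)^{-1}(\mf\Pi\xi-\mu p)$ with $\mu\in[0,L]$. Hence $\Phi$ is a locally Lipschitz function of $t$, $m$ and the mean and covariance of $\xi$. So $\varphi$ is absolutely continuous.

Fix a time $t<T$ at which $\varphi$ is differentiable and which is a mean-square Lebesgue point of $v$. For $\tau\ge t$, define two processes as follows.
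\begin{itemize}
\item $\tilde e$ starts at $e(t)$, with drift $\mathsf b(e,\mf K_\infty e,v)$ and noise coefficient $\mathsf s(e,\mf K_\infty e,v)$.
\item $\tilde y$ starts at $y(t)$, with drift $\mathsf b(y,k_2(y),0)$ and noise coefficient $\mathsf s(y,k_2(y),0)+\sigma$.
\end{itemize}
These coefficients are evaluated along the actual closed-loop processes $e$ and $y$. By linearity, $\tilde e+\tilde y=x$. Therefore
\[
\varphi(\tau)\le V_\infty(\tau,\tilde e(\tau))+L\,h\big(m(\tau)+V_2(\tau,\tilde y(\tau))\big),
\]
with equality at $\tau=t$. By (\ref{lq}) and $\dot m=\E|z_y|^2$, the argument of $h$ has right derivative zero at $t$. Now (\ref{brl}) gives
\[
\dot\varphi(t)\le\beta^2\E|v(t)|^2-\E|z_e(t)|^2 .
\]
Choosing $y=x_0$ in (\ref{Phi}) shows that $\varphi(0)=0$. Since $V_2(T,\cdot)=0$, we have $\varphi(T)=L\,h(\|z_y\|^2)$. Integration yields (\ref{mfest}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
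Take a smooth probability density $\rho$ supported in $[a_1,a_2]$. In this proof, let
\[
h(s)=\int(\sqrt{s_+}-a)_+^2\,\rho(a)\,da .
\]
This function is smooth, convex and nondecreasing. For $s\ge0$ it lies between $(\sqrt s-a_2)_+^2$ and $(\sqrt s-a_1)_+^2$. For large $s$ it equals $s-c_1\sqrt s+c_2$. Thus $h'$ and $(1+|s|)h''$ are bounded.

Let $\Lambda_ty+\Lambda_t^0$ be the output of the undisturbed optimal loop started from $y\in\R^n$ at time $t$, extended by zero before $t$. The usual SDE estimates show that $\Lambda_t^0$ and the columns of $\Lambda_t$ are continuous in $t$ for the norm $\|\cdot\|$. For $m\ge0$, put
\[
\Psi(t,y,m)=\E\,h\big(m+|\Lambda_ty+\Lambda_t^0|_T^2\big).
\]
This is convex in $y$. Differentiation under the expectation shows that $\Psi_m$, $\Psi_y$, $\Psi_{ym}$ and $\Psi_{yy}$ are jointly continuous. It also shows that $\Psi_m$, $\Psi_{ym}$, $\Psi_{yy}$ and $\Psi_y(t,0,m)$ are bounded. Only second moments are needed here. The same formula extends $\Psi$ to $m>-1$, with the same properties.

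Let $\mathcal A^0$ be the generator of the undisturbed optimal loop together with $\dot m=|z_y|^2$. The Markov property on $[t-\epsilon,t]$ and It\^o's formula for $\Psi(t,\cdot,\cdot)$ show that the left time derivative of $\Psi$ is $-\mathcal A^0\Psi$. This is continuous. Hence $\Psi$ is $C^1$ in $t$, and
\begin{equation}\label{kol}
(\partial_t+\mathcal A^0)\Psi=0 .
\end{equation}

Define
\[
\Phi(t,x,m)=\min_{y\in\R^n}\{(x-y)'\Pi(x-y)+L\Psi(t,y,m)\}.
\]
The minimizer $y(t,x,m)$ solves $2\Pi(x-y)=L\Psi_y$. By the implicit function theorem, it is continuous and has bounded continuous derivatives in $(x,m)$. It has linear growth in $x$, uniformly in $m$. Only $m\ge0$ occurs in the loop, so the feedback may be extended to negative $m$ by its value at $m=0$. The closed loop is therefore well posed. By the envelope theorem, $\Phi$ is $C^1$ with $\Phi_x=2\Pi(x-y)$, so it is $C^2$ in $x$.

Fix $(t,x,m)$ with $0<t<T$, let $y$ be the minimizer, and put $e=x-y$. The function
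\[
(\tau,\tilde e,\tilde y,\tilde m)\mapsto\tilde e'\Pi(\tau)\tilde e+L\Psi(\tau,\tilde y,\tilde m)-\Phi(\tau,\tilde e+\tilde y,\tilde m)
\]
is nonnegative and vanishes at $(t,e,y,m)$. At that point its first derivatives vanish, its Hessian in $(\tilde e,\tilde y)$ is nonnegative, and all its jump increments are nonnegative.

Apply to this function the generator in which $\tilde e$ and $\tilde y$ have the coefficients listed in the preceding proof, with the same noises, and $\tilde m$ has velocity $|z_y|^2$. The result is nonnegative. The coefficients of $\tilde e$ and $\tilde y$ add up to those of $x$. So by (\ref{brl}) and (\ref{kol}), the closed-loop generator $\mathcal A^v$ satisfies
\[
(\partial_t+\mathcal A^v)\Phi\le\beta^2|v|^2-|He|^2 .
\]
Since $\Phi\ge0$, It\^o's formula, localization and Fatou's lemma give
\[
\|He\|^2+\E\Phi(T,x(T),m(T))\le\beta^2\|v\|^2+\E\Phi(0,x_0,0).
\]
Finally, $\Phi(T,x,m)=Lh(m)$, $m(T)=|z_y|_T^2$ and $\E\Phi(0,x_0,0)\le L\,\E h(|z^0|_T^2)$. The bounds on $h$ give (\ref{pathest}).
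\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
We use two published results.
\begin{itemize}
\item \cite{Follmer,Lehec} Suppose that the law of a process has finite entropy relative to Wiener measure. Then the process equals $B+\int_0^\cdot\phi\,dt$, where $B$ is a Brownian motion and $\phi$ is predictable in the filtration of the process. Moreover, $\E|\phi|_T^2$ is twice that entropy.
\item \cite{Tal} Let a real random variable $\eta$ have a density, and let $\tilde\eta$ be its image under the nondecreasing map that carries its law to $N(0,1)$. Then $\E(\eta-\tilde\eta)^2$ is at most twice the entropy of the law of $\eta$ relative to $N(0,1)$.
\end{itemize}
Apply the first result to $\chi$ under $\QQ$, obtaining $B$ and $\phi$.

Let $(\psi_j)$ be an orthonormal basis of $\ker U$, and put $\eta_j=\int_0^T\psi_j'\,dw$. Under $\PP$ these are independent standard Gaussians, independent of $\chi$. Under $\QQ$, apply the second result to the conditional law of $\eta_j$ given $(\chi,\eta_1,\dots,\eta_{j-1})$. The resulting $\tilde\eta_j$ is a standard Gaussian independent of the conditioning variables. Hence the $\tilde\eta_j$ are independent of each other and of $\chi$. The chain rule for relative entropy gives
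\[
\E_\QQ|\phi|_T^2+\sum_j\E_\QQ(\eta_j-\tilde\eta_j)^2\le2\Ent(\QQ).
\]
Put
\[
\dot\omega=U^*\dot B+\sum_j\tilde\eta_j\psi_j,\qquad\bar v=U^*\phi+\sum_j(\eta_j-\tilde\eta_j)\psi_j .
\]
Since $U^*$ is an isometry onto $(\ker U)^\perp$, $\dot\omega$ is a white noise. Property 2) holds, with $U\bar v=\phi$. The expansion $\cT\dot w=\cT U^*\dot\chi+\sum_j\eta_j\cT\psi_j$ converges in probability under $\PP$, and hence under $\QQ$. This gives 1).

For 3), the first-order condition for $\cK_2$ says that $\cS^*\cT_2U^*$ is orthogonal to every causal Hilbert--Schmidt operator. Its kernel therefore vanishes for $s<t$. Thus $(\cS^*\cT_2U^*\dot B)(t)$ is a Wiener integral of $B$ over $[t,T]$, and it is orthogonal to $u(t)$. The remaining term $\sum_j\tilde\eta_j\cT_2\psi_j$ is centered and independent of $\chi$. The proof is complete.
\end{proof}

\end{document}
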